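# Lower Bounds for Regular Reformulations of Robust Continuous-Time Linear Programming Problems with Time-Coupled Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wu showed that, under interval uncertainty, the robust counterpart of a continuous-time linear programming problem is again a problem of the conventional form. We study how far this reduction extends when the deviations of the kernel range over a bounded closed convex subset of $L^2$ that is invariant under rearrangements of time and changes of sign. The data are nonnegative and piecewise continuous, with right-hand sides and column sums bounded away from zero. A reformulation may use auxiliary functions, but it must serve all objectives and be regular, that is, either satisfy Levinson's sign conditions or be bounded and strictly feasible. We prove that boxes are the only such sets for which every problem has an exact reformulation. For any other set, a fixed problem in two unknown functions needs size $\Omega(\log(1/\epsilon))$ at accuracy $\epsilon$, and this order is attained for the ellipsoid. For the budget set, a problem with constant data needs size of exact order $\epsilon^{-1/2}$ at absolute accuracy $\epsilon$, and size $\Omega(1/(\epsilon\log(1/\epsilon)))$ at relative accuracy $\epsilon$. Size $O(1/\epsilon)$ suffices for all the sets and problems considered.

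**Keywords:** budgeted uncertainty; continuous-time linear programming problems; extended formulations; lower bounds; robust counterpart

**MSC:** 90C05; 90C17; 90C48

## 1. Introduction

Continuous-time linear programming goes back to Bellman [1], and its duality theory to Tyndall [2] and Levinson [3]. Wu [4] gave a discretization method, with a computable error bound, for problems with time-dependent matrices. In [5], he extended the method to data that vary pointwise in intervals. The step that makes this extension possible is a reduction: the robust counterpart is itself a conventional continuous-time linear programming problem.

Interval uncertainty allows a coefficient to take its worst value at all times. The usual remedies for this conservatism are the ellipsoids of Ben-Tal and Nemirovski [6] and the budget sets of Bertsimas and Sim [7]. In finite dimensions, the attraction of a budget is that the robust counterpart remains linear. For fluid networks, Bertsimas et al. [8] and Ship et al. [9] preserved the continuous linear structure with budgets that couple finitely many parameters at each instant.

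Budgets over time appear in Bertsimas and Thiele [10], Lauinger et al. [11], and Ben-Gigi et al. [12]. In [10,11], decisions are made for finitely many periods, and the reformulations have quadratically many variables. This suggests that a continuous-time reformulation needs auxiliary functions of two times. We ask whether finitely many functions of one time can replace them, and how many are needed for a given accuracy.

This is a question about extended formulations in the sense of Yannakakis [13]. Three earlier results are closest to ours.

- Ben-Tal and Nemirovski [14] found the optimal logarithmic size of polyhedral approximations of the second-order cone. We use their construction and their idea of counting vertices.
- Pashkovich [15] proved quadratic lower bounds for exact *symmetric* formulations of the permutahedron and of the cardinality indicating polytope. Without symmetry these bounds fail, by the construction of Goemans [16]. Our use of binary inputs of different densities resembles his argument, but we assume neither symmetry nor exactness.
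- Buchheim [17] studied extended formulations in function space. For certain switching constraints, he excluded small formulations compatible with discretization, assuming $\mathrm P\ne\mathrm{NP}$.

A conventional problem of fixed size can encode arbitrarily large finite linear programs on different time intervals, so finite-dimensional size bounds do not transfer to it. We know of no earlier lower bound for the reduction studied here. Our bounds are unconditional. They concern formulations of the feasible set, and say nothing about the cost of optimizing one given objective.

In Section 2, we define the robust counterpart and its reductions. In Section 3, we introduce relaxed solutions. In Section 4, we show that only boxes always admit exact reductions. In Section 5, we prove polynomial lower bounds for budgets. In Section 6, we construct reductions that match the lower bounds, in one case up to a logarithm.

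## 2. Robust Counterparts and Their Reductions

The time interval is $[0,1]$, and constraints hold almost everywhere. A function is *piecewise continuous* if, for some finite partition into intervals, it is uniformly continuous on the interior of each interval, or of each product of two intervals. For a vector function, $\|z\|_1=\sum_j\|z_j\|_1$.

For a random variable $f$, let $f^*$ be the right-continuous nonincreasing rearrangement of $|f|$ on $[0,1)$. Put $f^*(1)=0$ and $L_f(\gamma)=\int_0^\gamma f^*$. We use the following standard facts [18] (Chapters 2 and 3).

- Rearrangement is a contraction in $L^1$ and $L^2$.
- We have $\mathbb E|fg|\le\int f^*g^*$. On an interval, equality holds for a suitable rearrangement of $g$.
- (Hardy's lemma) If $f,g\ge0$ and $\int_0^\gamma f\le\int_0^\gamma g$ for all $\gamma$, then $\int\psi f\le\int\psi g$ for every nonincreasing $\psi\ge0$.
- If $0\le f\le1$, then
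$$L_f(\gamma)=\min_{0\le\theta\le1}\big[\gamma\theta+\mathbb E(f-\theta)_+\big],\tag{1}$$
and $\theta=f^*(\gamma)$ is a minimizer.

A nonempty bounded closed convex set $\Xi\subset L^2[0,1]$ is *symmetric* if, with each member, it contains all functions having the same rearrangement. The main examples are:

- the boxes $\{|\xi|\le\tau\}$, with $\tau\ge0$;
- the ellipsoid $\{\|\xi\|_2\le R\}$, with $R>0$;
- the budget set $\{|\xi|\le1,\ \int|\xi|\le\Gamma\}$, with $0<\Gamma<1$.

For a symmetric set, put $R=\sup_{\xi\in\Xi}\|\xi\|_2$ and
$$\rho(f)=\max_{\xi\in\Xi}\int_0^1\xi f=\max_{\xi\in\Xi}\int_0^1\xi^*f^*.$$
The last expression defines $\rho$ for random variables on any probability space, and
$$|\rho(f)-\rho(g)|\le R\|f^*-g^*\|_2.\tag{2}$$
Thus $\rho$ is continuous under convergence in distribution of uniformly bounded variables. For the budget set, $\rho(f)=L_f(\Gamma)$.

We consider the constraints $z\ge0$ and $B(t)z(t)\le c(t)+\int_0^tK(t,s)z(s)\,ds$, with $p$ rows and $q$ unknown functions in $L^2$, where
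$$K_{ij}(t,s)=K^{(0)}_{ij}(t,s)+\xi_{ij}(t,s)\widehat K_{ij}(t,s),\qquad \xi_{ij}(t,\cdot)\in\Xi.$$
The deviations are chosen separately for each $i,j,t$. Interval data in $B$, $c$ and the objective may be replaced by their worst endpoints, so the unit box gives the model of [5]. The robust feasible set $F$ consists of the $z\ge0$ that satisfy, for every $i$,
$$\sum_jB_{ij}(t)z_j(t)+\sum_j\rho\big(\widehat K_{ij}(t,\cdot)1_{[0,t]}z_j\big)\le c_i(t)+\sum_j\int_0^tK^{(0)}_{ij}(t,s)z_j(s)\,ds.\tag{3}$$

Throughout, $B,c,K^{(0)},\widehat K$ are nonnegative and piecewise continuous, the column sums of $B$ are bounded away from zero, and $c_i(t)\ge c_*>0$. By Gronwall's inequality, there is $Z>0$ such that $z_j\le Z$ on $F$.

A *conventional problem* has a feasible set
$$X=\{x\in L^2([0,1];\mathbb R^d):\ x\ge0,\ G(t)x(t)\le g(t)+(\mathcal Hx)(t)\},$$
where $(\mathcal Hx)(t)=\int_0^tH(t,s)x(s)\,ds$, and an output $z(t)=\Pi(t)x(t)$. All its data are piecewise continuous. If $G$ has $m$ rows, its *size* is $d+m$. It is *regular* if one of the following conditions holds.

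- **(N)** The data $G,g,H$ are nonnegative, no column of $G(t)$ vanishes, and the nonzero entries of $G(t)$ are at least some $\sigma>0$.
- **(S)** The data have arbitrary signs, $X$ is bounded in $L^\infty$, and some $x^\circ\in X$ has slack at least some $\delta>0$ in all $m$ rows.

Condition (N) is the Levinson-type setting of [5], including the nonnegative right-hand side needed in its Proposition 1(ii). We place no bound on the coefficients, on $1/\sigma$ or $1/\delta$, or on the number of discontinuities.

Let $V(a)$ and $V_X(a)$ be the suprema of $\int_0^1a^\top z\,dt$ over $F$ and over $\Pi X$, respectively.

**Definition 1.** A regular conventional problem with $\Pi X\subseteq F$ is a *reduction* of $F$.

- It is an *absolute $\epsilon$-reduction* if $V_X(a)\ge V(a)-\epsilon$ for every continuous $a$ with all $|a_j|\le1$.
- It is a *relative $\epsilon$-reduction* if $V_X(a)\ge(1-\epsilon)V(a)$ for every continuous $a$.
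- It is *exact* if $\Pi X=F$.

For $0<\epsilon\le1/2$, the least sizes of absolute and relative $\epsilon$-reductions are denoted by $S_{\rm abs}(\epsilon)$ and $S_{\rm rel}(\epsilon)$.

A relative $\epsilon$-reduction is an absolute $qZ\epsilon$-reduction.

**Lemma 1.** *For a reduction, $X$ is bounded in $L^\infty$. It is an absolute $\epsilon$-reduction if and only if every $z\in F$ satisfies $\|z-\Pi x\|_1\le\epsilon$ for some $x\in X$. It is a relative $\epsilon$-reduction if and only if $(1-\epsilon)F\subseteq\Pi X$.*

**Proof.** Under (N), sum the rows and apply Gronwall's inequality. Hence, in both cases, $X$ is nonempty, convex, bounded and weakly compact. The set $\Pi X$ and its sum with the closed $L^1$-ball of radius $\epsilon$ are therefore closed and convex in $L^1$. Separation gives both equivalences for objectives in $L^\infty$. Since $F$ and $\Pi X$ are bounded in $L^\infty$, it suffices to approximate these objectives in $L^1$ by continuous ones with the same bound. □

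The next lemma uses an exponential correction of the kind found in [3,5].

**Lemma 2.** *Let $X$ be regular. Suppose that the functions $x^n\ge0$ are uniformly bounded and violate each row by at most $\eta_n\to0$. Then there are $\tilde x^n\in X$ with $\|\tilde x^n-x^n\|_\infty\to0$.*

**Proof.** We omit $n$. Under (S), take $\tilde x=(\delta x+\eta x^\circ)/(\delta+\eta)$.

Under (N), let $\phi$ bound the row sums of $H$. Put $h(t)=(\eta/\sigma)e^{\phi t/\sigma}$ and $\tilde x_j=(x_j-h)_+$. A row with $(G\tilde x)_i(t)=0$ holds at $t$. Otherwise, some $j$ has $G_{ij}(t)\ge\sigma$ and $\tilde x_j(t)=x_j(t)-h(t)$. Since $\sigma h(t)=\eta+\phi\int_0^th$, we obtain
$$(G\tilde x)_i\le(Gx)_i-\sigma h\le g_i+(\mathcal Hx)_i-\phi\int_0^th\le g_i+(\mathcal H\tilde x)_i.\qquad\square$$

## 3. Relaxed Solutions

Let $0\le A(t,s)\le1$ be piecewise continuous, and put $c_0=R+2$. All lower bounds use the test problem
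$$(\mathrm E_A)\qquad z_1(t)\le1,\qquad z_2(t)\le c_0+\int_0^t\big(1+\xi(t,s)\big)A(t,s)z_1(s)\,ds,\qquad z\ge0.$$
Write $A_t(s)=A(t,s)1_{\{s\le t\}}$, and define the *reserve*
$$Y[z](t)=c_0+\int_0^1A_tz_1\,ds-z_2(t).$$
The robust form of the second constraint is $Y[z](t)\ge\rho(A_tz_1)$.

Fix a reduction of $(\mathrm E_A)$, with $0\le x_j\le M$ on $X$, and let $\Pi_1$ be the first row of $\Pi$. Define the polytope
$$Q(s,\bar x)=\{\chi\in[0,M]^d:\ G(s)\chi\le g(s)+(\mathcal H\bar x)(s),\ 0\le\Pi_1(s)\chi\le1\}.$$
Every $x\in X$ satisfies $x(s)\in Q(s,x)$.

A *relaxed solution* is a finite family of measurable pairs $(w_k,x^k)$ such that
$$w_k\ge0,\qquad\sum_kw_k=1,\qquad x^k(s)\in Q(s,\bar x),\quad\text{where }\bar x=\sum_kw_kx^k.$$
Its reserve is $y=Y[\Pi\bar x]$. Its output is the random variable $\zeta=\Pi_1(s)x^k(s)$, where $s$ is uniform on $[0,1]$ and $k$ is then drawn with probability $w_k(s)$. The reserve depends only on the mean $\bar x$, whereas $\rho(A_t\zeta)$ depends on the distribution. Both lower bounds exploit this difference.

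We use the chattering construction of relaxed control theory [19]. Split each interval $J$ of the uniform partition of mesh $1/n$ into consecutive pieces of lengths $\int_Jw_k$. Let $E^n_k$ be the union of the $k$th pieces. Then $1_{E^n_k}\to w_k$ weak* in $L^\infty$.

By piecewise continuity, the functions $H(t,\cdot)1_{[0,t]}$, for $t$ outside a finite set, form a totally bounded subset of $L^1$. Consequently,
$$x^n\to\bar x\ \text{ weak* in }L^\infty\quad\Longrightarrow\quad\|\mathcal Hx^n-\mathcal H\bar x\|_\infty\to0.\tag{4}$$

**Lemma 3.** *Every relaxed solution satisfies $y(t)\ge\rho(A_t\zeta)$ for almost every $t$.*

**Proof.** The functions $x^{(n)}=\sum_k1_{E^n_k}x^k$ converge weak* to $\bar x$. By (4), their constraint violations tend to zero uniformly. Lemma 2, the inclusion $\Pi X\subseteq F$, and (2) give
$$Y[\Pi x^{(n)}](t)\ge\rho(A_t\Pi_1x^{(n)})-o(1),$$
with an error uniform in $t$. The left side converges weak* to $y$. For fixed $t$ and continuous $\psi$,
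$$\int_0^1\psi(A_t\Pi_1x^{(n)})\,ds=\sum_k\int_{E^n_k}\psi(A_t\Pi_1x^k)\,ds\longrightarrow\mathbb E\,\psi(A_t\zeta).$$
Hence $\rho(A_t\Pi_1x^{(n)})\to\rho(A_t\zeta)$ pointwise and boundedly, and the inequality passes to the limit. □

**Lemma 4.** *Let $v$ be independent of $s$ and take finitely many values $v_k\in[0,1]$ with probabilities $w_k>0$. An absolute or relative $\epsilon$-reduction has a relaxed solution with these constant weights such that*
$$\sum_kw_k\|\Pi_1x^k-v_k\|_1\le\epsilon.$$
*Moreover, $e(t)=y(t)-\rho(A_tv)$ satisfies $\|e\|_1\le\epsilon$ in the absolute case and $\|e\|_\infty\le c_0\epsilon$ in the relative case.*

**Proof.** Put $z^{(n)}_1=\sum_kv_k1_{E^n_k}$, and define $z^{(n)}_2$ by $Y[z^{(n)}](t)=\rho(A_tz_1^{(n)})$. Since $\rho(A_tz_1^{(n)})\le R\le c_0$, we have $z^{(n)}\in F$. Lemma 1 gives $x^{(n)}\in X$ with $\|\Pi x^{(n)}-z^{(n)}\|_1\le\epsilon$ in the absolute case, and with $\Pi x^{(n)}=(1-\epsilon)z^{(n)}$ in the relative case.

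Pass to a subsequence along which every $1_{E^n_k}x^{(n)}$ has a weak* limit, and write this limit as $w_kx^k$. Multiply the inequalities expressing $x^{(n)}(s)\in Q(s,x^{(n)})$ by $1_{E^n_k}$, take limits using (4), and divide by $w_k$. This gives $x^k(s)\in Q(s,\bar x)$.

As in Lemma 3, $\rho(A_tz_1^{(n)})\to\rho(A_tv)$. In the absolute case, the estimates follow from $\|Y[z]-Y[z']\|_1\le\|z-z'\|_1$ and weak lower semicontinuity of the norm. In the relative case, $\Pi_1x^k=(1-\epsilon)v_k$ and $e(t)=\epsilon(c_0-\rho(A_tv))$. □

## 4. A Lower Bound for Every Symmetric Set Other than a Box

In this section, the kernel is
$$A(t,s)=\begin{cases}1,&s\le1/2,\\ t,&s>1/2.\end{cases}\tag{5}$$
Let $u$ be uniform on $[0,1]$ and independent of $s$. For an integer $r\ge1$, put $f_t=A_t(s)u^r$. Choose $\xi_t=\xi_t^*\in\Xi$ with $\rho(f_t)=\int\xi_tf_t^*$.

**Lemma 5.** *If $\Xi$ is not a box, there are $r$ and $0<\kappa<b<1/4$ such that the following statements hold for every $t\in[1-\kappa,1]$.*

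(i) *We have $\xi_t(b)-\xi_t(1-b)\ge b$.*

(ii) *For $\gamma\in[b,1-b]$ and $\theta\in[0,2\kappa]\cup[1-2\kappa,1]$, we have*
$$\gamma\theta+\mathbb E(f_t-\theta)_+\ge L_{f_t}(\gamma)+\kappa.$$

**Proof.** Let $\tau$ be the largest constant in $\Xi$. By symmetry, $\Xi$ contains all functions of modulus $\tau$, and hence their closed convex hull $\{|\xi|\le\tau\}$.

Suppose that, for every $r$, a constant function attains the maximum defining $\rho(f_1)$. Since $f_1^*(\gamma)=(1-\gamma)^r$, every $\xi\in\Xi$ then satisfies
$$(r+1)\int_0^1\xi^*(\gamma)(1-\gamma)^r\,d\gamma\le\tau.$$
Letting $r\to\infty$ gives $\xi^*\le\tau$, so $\Xi$ is a box. We can therefore fix $r$ for which no constant is a maximizer.

We claim that, for some $b<1/4$, statement (i) holds on $[1-b,1]$. Otherwise, there are $t_n\to1$ such that $\xi_{t_n}$ oscillates by less than $1/n$ on $[1/n,1-1/n]$. A weak cluster point of $\xi_{t_n}$ is then a constant in $\Xi$. It is a maximizer for $f_1$, because $f^*_{t_n}\to f_1^*$ in $L^2$. This is a contradiction.

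Finally, $\gamma\theta+\mathbb E(f_t-\theta)_+-L_{f_t}(\gamma)$ is continuous in $(t,\gamma,\theta)$. It is positive when $t=1$, $\gamma\in[b,1-b]$ and $\theta\in\{0,1\}$. Compactness gives (ii) for small $\kappa$. □

**Theorem 1.** *Let $\Xi$ be symmetric and not a box. For $(\mathrm E_A)$ with the kernel (5),*
$$S_{\rm abs}(\epsilon)\ge\tfrac1{16}\log_2(1/\epsilon)-C,$$
*where $C$ depends only on $\Xi$. In particular, this problem has no exact reduction.*

**Proof.** Fix an absolute $\epsilon$-reduction, and put
$$\nu=2^{m+2d+2},\qquad\delta=\frac{\kappa^2}{16\nu^2},\qquad\omega=\frac{\delta^2}{16r}\le\kappa.$$

*Step 1: passing to vertices.* Choose a finitely valued function $v$ of $u$, with values in $[0,1]$, such that $|v-u^r|\le\epsilon$. Lemma 4 and (2) give a relaxed solution whose output is a function of $(s,u)$, with
$$\mathbb E|\zeta-u^r|\le2\epsilon,\qquad y(t)\le\rho(f_t)+R\epsilon+|e(t)|,\qquad\|e\|_1\le\epsilon.\tag{6}$$

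The polytope $Q(s,\bar x)$ is defined by $m+2d+2$ inequalities. List its basic solutions, one for each choice of $d$ inequalities, replacing a singular or infeasible choice by $x^1(s)$. This gives at most $\nu$ measurable functions whose convex hull at $s$ is $Q(s,\bar x)$. Write each $x^k(s)$ as a convex combination of them. Taking the weights of least Euclidean norm makes the choice measurable.

We obtain a relaxed solution with the same mean, and hence the same reserve. Its output $\zeta'$ satisfies $\mathbb E[\zeta'\mid s,u]=\zeta$ and lies in a set $\Theta(s)\subset[0,1]$ of at most $\nu$ points.

*Step 2: separating the values.* For $0<s<1/4$ and $t\in[1-\kappa,1]$, call $(s,t)$ *bad* if $|\vartheta-t\vartheta'|<2\delta$ for some $\vartheta\in\Theta(s)$ and some $\vartheta'\in\Theta(s+1/2)$ with $\vartheta'\ge\kappa$. For fixed $s$, the bad values of $t$ have measure at most $4\delta\nu^2/\kappa=\kappa/4$. By Fubini's theorem, there is a set $\mathcal T\subset[1-\kappa,1]$ of measure at least $\kappa/2$ such that, for each $t\in\mathcal T$, the bad values of $s$ have measure at most $1/8$.

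Fix $t\in\mathcal T$. For $\theta\in[2\kappa,1-2\kappa]$, put
$$U_\theta=\{s\le3/4:\ \operatorname{dist}(\theta,A(t,s)\Theta(s))\ge\delta\}.$$
If $0<s<1/4$ and neither $s$ nor $s+1/2$ belongs to $U_\theta$, then $(s,t)$ is bad. Hence $|U_\theta|\ge1/8$.

*Step 3: a strict Jensen inequality.* For $s\in U_\theta$, the identity $x_+=(x+|x|)/2$ gives
$$\mathbb E[(A_t\zeta'-\theta)_+\mid s,u]\ge(A_t\zeta-\theta)_++\tfrac12\big(\delta-|A_t\zeta-\theta|\big)_+.$$
For all other $s$, the inequality holds without the last term. By (6), replacing $\zeta$ by $u^r$ on the right changes the expectation by at most $3\epsilon$.

For fixed $s\le3/4$, the variable $A_t(s)u^r$ has density at least $1/r$ on $(0,1-\kappa]$, which contains $[\theta-\delta,\theta+\delta]$. After the replacement, the last term therefore contributes at least $|U_\theta|\delta^2/(2r)\ge\omega$. Thus, for every $\theta\in[0,1]$,
$$\mathbb E(A_t\zeta'-\theta)_+\ge\mathbb E(f_t-\theta)_+-3\epsilon+\omega1_{[2\kappa,1-2\kappa]}(\theta).$$
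Using (1), Lemma 5(ii) and (6), we obtain
$$L_{A_t\zeta'}(\gamma)\ge L_{f_t}(\gamma)+\omega-3\epsilon\ge L_{A_t\zeta}(\gamma)+\omega-5\epsilon\qquad(b\le\gamma\le1-b).\tag{7}$$
Jensen's inequality and (1) also give $L_{A_t\zeta'}\ge L_{A_t\zeta}$ on all of $[0,1]$.

*Step 4: comparison with the reserve.* For any bounded $f$,
$$\int_0^1\xi_tf^*=\int_0^\infty L_f\big(|\{\xi_t>\lambda\}|\big)\,d\lambda.$$
By Lemma 5(i), the argument of $L_f$ lies in $[b,1-b]$ for an interval of $\lambda$ of length at least $b$. Therefore, (7) and (6) give
$$\rho(A_t\zeta')\ge\int_0^1\xi_t(A_t\zeta)^*+b(\omega-5\epsilon)\ge\rho(f_t)-R\sqrt{2\epsilon}+b(\omega-5\epsilon).$$
Apply Lemma 3 to $\zeta'$, use (6), and average over $\mathcal T$. This yields
$$b(\omega-5\epsilon)\le R\sqrt{2\epsilon}+R\epsilon+2\epsilon/\kappa.$$
Hence $\nu^{-4}\le C'\sqrt\epsilon$, where $C'$ depends only on $\Xi$. Taking logarithms proves the bound. An exact reduction would satisfy it for every $\epsilon$, which is impossible. □

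## 5. Polynomial Lower Bounds for the Budget Set

Now let $\Xi$ be the budget set and $A\equiv1$. The problem describes a process whose unit yield may be lost during a total time $\Gamma$. The next proof uses linear dependence in place of vertex counting, so it bounds the number of unknown functions for any number of rows.

**Theorem 2.** *For the budget set and $A\equiv1$, the following statements hold.*

(i) *Every absolute $\epsilon$-reduction of $(\mathrm E_A)$ has*
$$d\ge\frac{\Gamma(1-\Gamma)}{42\sqrt\epsilon}.$$

(ii) *Every relative $\epsilon$-reduction of $(\mathrm E_A)$ has $d\ge c_\Gamma/(\epsilon\ln(1/\epsilon))$, where $c_\Gamma>0$ depends only on $\Gamma$.*

**Proof.** Put
$$N=2d,\qquad\ell=\frac{1-\Gamma}3,\qquad\Delta=\frac\ell N,\qquad\gamma_k=\Gamma+\ell+k\Delta\quad(1\le k\le N).$$
Both $\gamma_k$ and $1-\gamma_k$ are at least $\ell$. Apply Lemma 4 to a variable equal to $1$ with probability $\gamma_k$ and to $0$ otherwise. We obtain a relaxed solution with states $x^{k,1},x^{k,0}$, mean $\bar x^k$ and reserve
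$$y_k(t)=\min(\gamma_kt,\Gamma)+e_k(t),$$
such that
$$\|\Pi_1x^{k,1}-1\|_1+\|\Pi_1x^{k,0}\|_1\le\epsilon/\ell.\tag{8}$$

*Step 1: linear dependences.* Put $D^k=x^{k,1}-x^{k,0}$. Let $P(s)$ be the orthogonal projection of $\mathbb R^N$ onto
$$\Big\{\beta:\ \sum_k\beta_kD^k(s)=0\Big\}.$$
It is measurable in $s$ and has rank at least $N/2$.

Let $\mathbf 1_j$ have ones in its first $j$ coordinates and zeros elsewhere. Let $\mu_j(s)$ be the Euclidean norm of $P(s)\mathbf 1_j$, with $\mu_0=0$. The $j$th column of $P$ is $P\mathbf 1_j-P\mathbf 1_{j-1}$, so $P_{jj}\le\mu_j+\mu_{j-1}$. Taking the trace and integrating, we obtain
$$\sum_{j=1}^NM_j\ge\frac{\Gamma N}4,\qquad\text{where }M_j=\int_0^\Gamma\mu_j(s)\,ds.\tag{9}$$

*Step 2: changing the densities without changing the mean.* Fix $j$. Put $\beta(s)=P(s)\mathbf 1_j/\mu_j(s)$, with $\beta(s)=0$ if $\mu_j(s)=0$. Then
$$|\beta_k|\le1,\qquad\sum_k\beta_kD^k=0,\qquad\sum_{k\le j}\beta_k=\mu_j.$$
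Define
$$n_k=|k-j-\tfrac12|,\qquad\Lambda=\sum_{k=1}^N\frac1{n_k},\qquad\alpha_k=\frac1{\Lambda n_k},\qquad\gamma_k'(s)=\gamma_k+\tfrac12\Delta n_k\beta_k(s).$$
We have $\Lambda\le\min\{2N,\,4(1+\ln N)\}$. Since $|\gamma_k'-\gamma_k|\le\ell/2$, we also have $0<\gamma_k'<1$.

For $u$ uniform on $[0,1]$ and independent of $s$, put
$$x(s,u)=\sum_k\alpha_k\big[x^{k,0}(s)+1_{\{u<\gamma_k'(s)\}}D^k(s)\big].$$
Its mean in $u$ is
$$\sum_k\alpha_k\bar x^k+\frac\Delta{2\Lambda}\sum_k\beta_kD^k=\sum_k\alpha_k\bar x^k=:\bar x.$$
The inequalities defining $Q$ are jointly affine in $(\chi,\bar x)$. Hence each of the $2^N$ points $\sum_k\alpha_kx^{k,i_k}(s)$, with $i_k\in\{0,1\}$, belongs to $Q(s,\bar x)$. Thus $x(s,u)$ defines a relaxed solution with reserve $\sum_k\alpha_ky_k$. By (8), its output satisfies
$$\mathbb E\Big|\zeta-\sum_k\alpha_k1_{\{u<\gamma_k'(s)\}}\Big|\le\epsilon/\ell.\tag{10}$$

*Step 3: spending the budget.* Put $\bar\gamma_j=\gamma_j+\Delta/2$. Since $|\gamma_k-\bar\gamma_j|=\Delta n_k$, the number $\gamma'_k(s)$ lies on the same side of $\bar\gamma_j$ as $\gamma_k$, at distance at least $\Delta/4$. Let
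$$J_j=\{t:\ |\Gamma/t-\bar\gamma_j|\le\Delta/4\}.$$
These intervals are disjoint, lie in $(\Gamma,1)$, and have length at least $\Gamma\Delta/2$.

For $t\in J_j$, the event $\{s\le t,\ u<\Gamma/t\}$ has probability $\Gamma$. Integrating $\zeta$ over it and using (10), we obtain
$$\begin{aligned}
\rho(A_t\zeta)&\ge\int_0^t\sum_k\alpha_k\min\big(\gamma_k'(s),\Gamma/t\big)\,ds-\frac\epsilon\ell\\
&=\sum_k\alpha_k\min(\gamma_kt,\Gamma)+\frac\Delta{2\Lambda}\int_0^t\mu_j(s)\,ds-\frac\epsilon\ell.
\end{aligned}$$
By Lemma 3, for almost every $t\in J_j$,
$$\frac\Delta2M_j\le\sum_k\frac{|e_k(t)|}{n_k}+\frac{\Lambda\epsilon}\ell.\tag{11}$$

To prove (i), average (11) over $J_j$ and sum over $j$. Using (9), $1/n_k\le2$ and $\|e_k\|_1\le\epsilon$, we obtain
$$\frac{\Gamma\ell}8\le\frac{4N\epsilon}{\Gamma\Delta}+\frac{2N^2\epsilon}\ell\le\frac{24d^2\epsilon}{\Gamma\ell}.$$
Hence $d\ge\Gamma\ell/(14\sqrt\epsilon)$.

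To prove (ii), choose $j$ with $M_j\ge\Gamma/4$. Since $\|e_k\|_\infty\le c_0\epsilon$, inequality (11) gives
$$\frac{\Gamma\ell}{8N}\le4(1+\ln N)(c_0+1/\ell)\,\epsilon.$$
If $N\le1/\epsilon$, substitute $\ln N\le\ln(1/\epsilon)$. If $N>1/\epsilon$, the assertion is immediate. □

## 6. Construction of Reductions

We begin with the budget example. The construction evaluates the dual formula (1), which underlies the reformulation in [7], on a time grid. Complementary variables make all the data nonnegative.

**Proposition 1.** *For the budget set, $A\equiv1$ and $N\ge2$, there is a conventional problem of size $3N+7$ satisfying (N) that is both an absolute $2N^{-2}$-reduction and a relative $N^{-1}$-reduction of $(\mathrm E_A)$.*

**Proof.** By (1), the robust constraint is $z_2(t)\le c_0+W(t)$, where
$$W(t)=\max_{0\le\lambda\le1}W(t,\lambda)\ge0,\qquad W(t,\lambda)=\int_0^t\min(z_1,\lambda)\,ds-\Gamma\lambda.$$
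Put $h=N^{-2}$. Use nonnegative functions $z_1,z_2,x',x'',\psi_1,\dots,\psi_N$, with the rows $z_1\le1$, $x'+x''\le1$ and $\psi_k\le1$. Let $\lambda_k$ and $\mu_k$ be the averages of $x'$ and $x''$ over the $k$th of $N$ equal parts of $[0,h]$.

For $t>h$, impose $\psi_k(t)+z_1(t)\le1+\lambda_k$ for every $k$, together with the single row
$$z_2(t)\le c_0-\Gamma-(t-h)+\Gamma\mu_k+\int_h^t(z_1+\psi_k)\,ds,\qquad k=\lceil Nt\rceil.\tag{12}$$
For $t\le h$, replace these right-hand sides by $2$ and $c_0$, respectively. Since $c_0\ge2$, condition (N) holds. For $t>h$ we have $z_1+\psi_k-1\le\min(z_1,\lambda_k)$, and also $\mu_k-1\le-\lambda_k$. Thus the right side of (12) is at most $c_0+W(t)$, and we have a reduction.

Conversely, let $0\le z_1\le1$ be given. The maximizer $\lambda(t)=(A_tz_1)^*(\Gamma)$ is nondecreasing in $t$. Choose
$$\lambda_k=\lambda(k/N),\qquad\mu_k=1-\lambda_k,\qquad\psi_k=1+\min(z_1,\lambda_k)-z_1,$$
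and put $\lambda_0=0$. For $k=\lceil Nt\rceil$, the optimality of $\lambda_k$ at time $k/N$ gives
$$W(t)-W(t,\lambda_k)\le\int_t^{k/N}\big[\min(z_1,\lambda_k)-\min(z_1,\lambda(t))\big]\,ds\le\frac{\lambda_k-\lambda_{k-1}}N.$$
The bound imposed on $z_2(t)$ therefore falls short of $c_0+W(t)$ by at most $h+(\lambda_k-\lambda_{k-1})/N$. This shortfall has integral at most $2N^{-2}$, so truncating $z_2$ proves the absolute assertion. It is also at most $2/N$ pointwise, while a point of $(1-1/N)F$ has slack at least $c_0/N$ in the robust constraint. This proves the relative assertion. □

For the ellipsoid, we need the following result.

**Lemma 6** (Ben-Tal and Nemirovski [14])**.** *For $0<\delta\le1$, there is a homogeneous linear system with $O(\log(2/\delta))$ variables and inequalities whose projection onto $(y_1,y_2,y_3)$ contains the cone $\{(y_1^2+y_2^2)^{1/2}\le y_3\}$ and is contained in $\{(y_1^2+y_2^2)^{1/2}\le(1+\delta)y_3\}$.*

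**Theorem 3.** *For every problem (3) satisfying the assumptions of Section 2, the following bounds hold, with reductions of type (S) and constants depending on the problem.*

(i) *For every symmetric set, $S_{\rm rel}(\epsilon)=O(1/\epsilon)$.*

(ii) *For the ellipsoid, $S_{\rm rel}(\epsilon)=O(\log(1/\epsilon))$.*

**Proof.** Let $0<\eta<1/2$, and let $C$ denote constants independent of $\eta$. Divide $[0,1]$ into consecutive intervals $I_0,\dots,I_{n+1}$ of length at most $\eta^2$, such that each $\widehat K_{ij}$ oscillates by at most $\eta$ inside each product of two intervals.

For given $i,j,l$, let $\widetilde K_k$ be the value of $\widehat K_{ij}$ at the centre of $I_l\times I_k$ if $1\le k<l$, and zero otherwise. Put $\widetilde K=\sum_k\widetilde K_k1_{I_k}$. For $t$ inside $I_l$ and a scalar function $0\le z\le Z$, inequality (2) gives
$$\big|\rho(\widehat K_{ij}(t,\cdot)1_{[0,t]}z)-\rho(\widetilde Kz)\big|\le C\eta.\tag{13}$$

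We shall construct a linear system in $z$, finitely many scalars $\alpha$, and auxiliary functions, all nonnegative and bounded. The system will not depend on $\widetilde K$. For each $\widetilde K$, there will be a convex function $\Phi$ with the following properties.

(a) Every solution satisfies $\rho(\widetilde Kz)\le\Phi(\alpha)+C\eta$. This remains true when the auxiliary inequalities are relaxed by a sufficiently small $\delta_0>0$.

(b) Every $0\le z\le Z$ extends to a solution with $\Phi(\alpha)\le\rho(\widetilde Kz)+C\eta$ for all $\widetilde K$ simultaneously.

*Step 1: a general symmetric set.* Put $N=\lceil1/\eta\rceil$ and $\gamma_b=(b/N)^3$. On $I_k$, for $1\le k\le n$, impose
$$z\le\sum_{b=1}^N\psi_b,\qquad\psi_b\le\alpha_{kb}\le Z,\qquad\frac1{|I_k|}\int_{I_k}\psi_b\le\gamma_b\alpha_{kb}.$$
Write $f_k^*$ for the rearrangement of $f$ on $I_k$ with normalized measure. Put $\varphi_k=\sum_b\alpha_{kb}1_{[0,\gamma_b)}$ and
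$$\Phi(\alpha)=\sup_{\xi\in\Xi}\sum_k\widetilde K_k|I_k|\int_0^1\xi_k^*\varphi_k.$$
Rearranging $\xi$ within each interval shows that $\rho(\widetilde Kz)$ is given by the same formula with $z_k^*$ in place of $\varphi_k$. The constraints imply
$$\int_0^\gamma z_k^*\le\sum_b\alpha_{kb}\min(\gamma,\gamma_b)=\int_0^\gamma\varphi_k.$$
After relaxation, the same bound holds with $\varphi_k+\delta_0(1+N^4)$ in the last integral. Hardy's lemma gives (a).

For (b), put $\lambda_b=z_k^*(\gamma_b)$, $\alpha_{kb}=\lambda_{b-1}-\lambda_b$ and $\psi_b=\min((z-\lambda_b)_+,\alpha_{kb})$. These choices satisfy the system. Moreover, $\sum_b\alpha_{kb}\le Z$, and $0\le\varphi_k-z_k^*\le\alpha_{kb}$ on $[\gamma_{b-1},\gamma_b)$. The lengths of these intervals increase with $b$. Hence, for $b\ge2$ and $\gamma\in[\gamma_{b-1},\gamma_b]$,
$$\int_0^\gamma(\varphi_k-z_k^*)\le Z(\gamma_b-\gamma_{b-1})\le\frac{12Z}N\gamma^{2/3}.$$
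For $\gamma\le\gamma_1$, the integral is at most $Z\gamma$, so the final bound again holds. Hardy's lemma and the Cauchy–Schwarz inequality give
$$\int_0^1\xi_k^*(\varphi_k-z_k^*)\le\frac{8Z}N\int_0^1\xi_k^*(\gamma)\gamma^{-1/3}\,d\gamma\le\frac{8\sqrt3\,Z}N\|\xi_k^*\|_2.$$
Since $\sum_k|I_k|\,\|\xi_k^*\|_2\le R$, property (b) follows.

*Step 2: the ellipsoid.* On $I_k$, apply Lemma 6 with $\delta=\eta^4$ to the triple $(2z,\psi-\alpha_k,\psi+\alpha_k)$. Also impose
$$\frac1{|I_k|}\int_{I_k}\psi\le\alpha_k\le Z+1,\qquad\psi\le Z^2/\eta.$$
Put $\Phi(\alpha)=R\big(\sum_k\widetilde K_k^2|I_k|\alpha_k^2\big)^{1/2}$.

The admissible triples form a polytope. Interpolating extensions of its vertices over a triangulation gives a bounded measurable choice of the extra variables in Lemma 6. We may therefore bound these variables and write them as differences of bounded nonnegative ones.

The pointwise system implies $z^2\le\psi\alpha_k+\frac34\delta(\psi+\alpha_k)^2\le\psi\alpha_k+C\eta^2$. By compactness, the last bound persists, with $C$ increased by one, under a small relaxation. Averaging over $I_k$ gives (a). For (b), take
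$$\alpha_k=\Big(\frac1{|I_k|}\int_{I_k}z^2\Big)^{1/2}+\eta,\qquad\psi=z^2/\alpha_k.$$

*Step 3: assembling the constraints.* Use one such system for each $z_j$, with $z_j\le Z$. Put $y_{i0}=0$. For each $i$ and $l\ge1$, sum the corresponding functions $\Phi$ over $j$. On the bounded range of the scalars, this sum is approximated from below, within $\eta$, by a maximum of finitely many affine functions. Introduce a bounded scalar $y_{il}\ge0$ that is required to dominate these affine functions. Relax all auxiliary inequalities, other than nonnegativity, by a small $\delta_0$.

Let $\rho_i(t)$ denote the sum of the $\rho$-terms in (3). By (13), (a) and (b), there is $C_1\ge c_*$, independent of $\eta$, with two properties:

- every solution has $\rho_i(t)\le y_{il}+C_1\eta$ on $I_l$;
- every $z$ with $0\le z_j\le Z$ has an extension satisfying the unrelaxed inequalities and $y_{il}\le\rho_i(t)+C_1\eta$ on $I_l$.

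For $t\in I_l$, impose
$$\sum_jB_{ij}(t)z_j(t)+y_{il}+C_1\eta\le c_i(t)+\sum_j\int_0^tK_{ij}^{(0)}(t,s)z_j(s)\,ds.$$
Every solution then has $z\in F$. A point of $(1-\epsilon)F$ has slack at least $\epsilon c_*$ in (3). Taking $\eta=\epsilon c_*/(4C_1)$, every such point extends to a solution. The extension of $z=0$ has a uniform positive slack in every row.

*Step 4: the conventional form.* Represent all scalars as averages of one additional bounded nonnegative function over disjoint subintervals of $I_0$. At later times, they are Volterra integrals with piecewise constant kernels. Impose all scalar inequalities through one row, each on its own subinterval of $I_{n+1}$. The intervals $I_1,\dots,I_n$ share the same auxiliary functions and pointwise rows, and a row not in use reads $0\le1$.

The resulting problem satisfies (S). Its size is $O(p+qN)$ in case (i) and $O(p+q\log(1/\eta))$ in case (ii). □

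**Corollary 1.** *A symmetric set $\Xi$ admits an exact reduction for every problem of Section 2 if and only if it is a box.*

**Proof.** For a box, $\rho(f)=\tau\int f$ when $f\ge0$. Thus (3) is a conventional problem, as observed in [5], and it satisfies (S). The converse is Theorem 1. □

Table 1 collects the bounds. The upper bounds $O(1/\epsilon)$ and $O(\log(1/\epsilon))$ hold for all problems of Section 2, and not only for the test problems.

**Table 1.** Least size of a regular reduction.

| Symmetric set | Problem | $S_{\rm abs}(\epsilon)$ | $S_{\rm rel}(\epsilon)$ |
|---|---|---|---|
| Box | any | at most $p+q$ | at most $p+q$ |
| Any other set | kernel (5) | $\Omega(\log\frac1\epsilon)$ and $O(\frac1\epsilon)$ | $\Omega(\log\frac1\epsilon)$ and $O(\frac1\epsilon)$ |
| Ellipsoid | kernel (5) | $\Theta(\log\frac1\epsilon)$ | $\Theta(\log\frac1\epsilon)$ |
| Budget | $A\equiv1$ | $\Theta(\epsilon^{-1/2})$ | $\Omega\big(\frac1{\epsilon\log(1/\epsilon)}\big)$ and $O(\frac1\epsilon)$ |

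## 7. Conclusions

Among symmetric uncertainty sets and regular formulations, the exact reduction of [5] cannot be extended beyond intervals, whatever finite number of auxiliary functions is allowed. Approximate reductions exist, but their sizes reverse the familiar finite-dimensional comparison. The ellipsoid has the smallest worst-case order possible for a set other than a box. The budget set is exponentially more expensive, and for relative accuracy it is within a logarithm of the largest possible order.

Two limitations remain. We have not closed the logarithmic gap between Theorem 2(ii) and Theorem 3(i). Also, the lower bounds rely on regularity through Lemmas 1 and 2, so they make no claim about formulations that satisfy neither (N) nor (S), such as those containing integral equations of the first kind.
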